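# Close Pairs and the Limits of Low-Noise Smoothing with an Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an auxiliary variable $Y$ can improve the estimation of $E(Z\mid X)$ when $\mathrm{Var}(Z\mid X,Y)\le\sigma^2$ and $\sigma$ may be small or zero. Suppose that $(X,Y)$ has a known density, bounded above and below on a cube, and that $f=E(Z\mid X,Y)$ lies in a Hölder ball of order $\beta$. We find the minimax risk up to constants, uniformly in $\sigma\in[0,1]$. When $\sigma=0$, close pairs of design points improve the rate by a logarithmic factor if and only if $X$ and $Y$ are scalar and $\beta\ge1$. For a uniform design on the two-dimensional torus, $\sigma=0$ and a first-order Sobolev ball of radius $L$, the minimax integrated risk is asymptotic to $L^2(2\pi^2n^2\log n)^{-2/3}$. We also give the minimax rate when the design density is unknown and the conditional density of $Y$ is Hölder in $x$.

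## 1. INTRODUCTION

Chen [3] asked how observations of an auxiliary variable $Y$ should be used in estimating $m(x)=E(Z\mid X=x)$. His two-stage smoother estimates $f(x,y)=E(Z\mid X=x,Y=y)$ and then smooths the fitted values against $X$. Unless two bias terms cancel exactly, it changes only the constant in the $n^{-4/5}$ mean squared error. The multistage predictor of [4] also leaves the rate unchanged.

Remarks 6 and 7 of [3] point to a curious case. If $Z=f(X,Y)$ and $X$ and $Y$ are independent, the expansion there shows no gain at all. Yet $Y$ then accounts for all the scatter of $Z$ about $m(X)$. We determine the largest possible gain in this case, and at every noise level between it and the usual one. For example, let $X$ and $Y$ be scalar with a known design density, let $f$ have bounded second derivatives, and let there be no noise. Then the minimax risk has exact order $n^{-12/5}(\log n)^{-4/5}$.

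With a known design and no noise, this is the problem of parametric integration from independent random points. Heinrich and Sindambiwe [9] and Heinrich [8] studied its complexity when the points may be chosen. For ordinary integration and for $L_2$ approximation, independent points attain the optimal order (Krieg, Novak and Sonnleitner [11]; see also [10]). Blanchet, Chen, Lu and Ying [2] treat ordinary integration at all noise levels. Our lower bound shows that independent points lose a power of $n$ in parametric integration; see Section 3. A different source of fast rates, a measurement error of known law, is studied in [5].

Differences over close pairs of design points were used by Shen, Gao, Witten and Han [13] for variance estimation and by Gao and Han [6] for treatment effects. The random design rates of [6] cover small noise, up to logarithmic factors and for smoothness at most one. That paper identifies interpolation at scattered points as the obstacle to lower bounds at higher smoothness. Lemma 5.3 below overcomes this obstacle for our problem.

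The following heuristic motivates our estimator. Write $W=(X,Y)\in[0,1]^d$ and $\delta=n^{-1/d}$, and take $\beta\ge1$ and no noise. After a good fit $\hat f$ is subtracted, the residual function has size $\delta^\beta$ and slope $\delta^{\beta-1}$. Two residuals at distance $\rho<\delta$ therefore differ by about $\delta^{\beta-1}\rho$, but their difference retains all oscillations of $m$ finer than $\rho$. There are about $n^2\rho^{d-1}d\rho$ such pairs, with total precision
$$n^2\delta^{2-2\beta}\int\rho^{d-3}\,d\rho .$$
This integral diverges at zero exactly when $d=2$, which is the setting of [3].

Let $p$ denote the design density. Compute $\hat f$ from the first $\lfloor n/2\rfloor$ observations, and let $e_i=Z_i-\hat f(W_i)$ be the residuals of the other $n'$. Let $K_x$ be a kernel of bandwidth $h$ at $x$, and put $\kappa(x',y)=K_x(x')p(y\mid x)$. The control variate estimator, in the manner of Bakhvalov [1], is
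$$\tilde m(x)=\int\kappa\hat f+\frac1{n'}\sum_i\frac{\kappa(W_i)e_i}{p(W_i)}.\tag{1}$$
In the plane, let $\psi(w,\cdot)$ be a probability density proportional to $|w-\cdot|^{-2}$ on an annulus about $w$, and put $\tilde\kappa(w')=\int\kappa(w)\psi(w,w')\,dw$. The *close-pair smoother* is
$$\hat m(x)=\int\kappa\hat f+\frac1{n'}\sum_i\frac{\tilde\kappa(W_i)e_i}{p(W_i)}+\frac1{n'(n'-1)}\sum_{i\ne j}\frac{\kappa(W_i)\psi(W_i,W_j)(e_i-e_j)}{p(W_i)p(W_j)}.\tag{2}$$
The analysis of (1) is routine. Our contributions are the lower bounds, the gain from (2), and the exact constant.

Section 2 states the results. Section 3 compares sampling schemes, and Section 4 gives a summary. Section 5 contains the conditions and the proofs.

## 2. ASYMPTOTIC PROPERTIES OF THE MINIMAX RISK

We observe $n$ independent copies of $(X,Y,Z)$, where $X\in[0,1]^{d_1}$, $Y\in[0,1]^{d_2}$ and $d_1,d_2\ge1$. Put $d=d_1+d_2$ and $\delta=n^{-1/d}$. The pointwise risk is $E(\hat m(x)-m(x))^2$, and the integrated risk is its integral over $x$. A minimax risk is the infimum, over all estimators, of the largest risk under the stated conditions. Estimators may depend on the constants in those conditions.

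With the convention $1/0=\infty$, define
$$\Lambda=\begin{cases}\log\big(e+\min\{n,\delta^\beta/\sigma\}\big)&\text{if }d=2\text{ and }\beta\ge1,\\ 1&\text{otherwise,}\end{cases}\qquad V=\sigma^2+\frac{\delta^{2\beta}}{\Lambda}.$$

**THEOREM 2.1.** *Let $\beta>0$. Assume conditions (C1)–(C3) of Section 5, with $p$ fixed and known. For all large $n$, the minimax pointwise risk at every $x$ and the minimax integrated risk lie between two constant multiples of*
$$(V/n)^{2\beta/(2\beta+d_1)}.\tag{3}$$
*The constants and the threshold for $n$ do not depend on $\sigma\in[0,1]$, $x$ or $p$. The rate is attained by (1) or (2).*

*Remarks.* 1. For fixed $\sigma>0$, (3) is the usual rate of Stone [14]. Over these classes only the constant can then be improved, even when $p$ is known.

2. The variance $\mathrm{Var}(f(X,Y)\mid X)$, which the two-stage smoother leaves untouched, does not appear in (3). Its place is taken by $\delta^{2\beta}/\Lambda$.

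3. The lower bound holds for normal errors and infinitely differentiable $f$.

In the plane the information comes from isolated pairs, and this makes an exact result possible.

**THEOREM 2.2.** *Assume (C2) and (C5), so that the design is uniform on the two-dimensional torus and $f$ lies in a first-order Sobolev ball of radius $L$. Suppose that $n\sigma^2\to0$, and put*
$$\lambda_n=\min\Big\{\log\frac1{\sigma\sqrt n},\ \frac16\log n\Big\}.$$
*Then the minimax integrated risk is*
$$(1+o(1))\,L^2\,(12\pi^2n^2\lambda_n)^{-2/3}.\tag{4}$$
*In particular, for $\sigma=0$ it is asymptotic to $L^2(2\pi^2n^2\log n)^{-2/3}$.*

*Remark.* 4. This is an analogue of Pinsker's theorem [12] in which the function supplies its own noise. The least favorable prior spends one third of the energy $\int|\nabla f|^2$ on $m$. It spends the other two thirds on a field that disturbs the differences within close pairs.

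The next theorem gives the cost of not knowing the design.

**THEOREM 2.3.** *Let $\beta>0$ and $0<\gamma\le\infty$. Assume (C1)–(C4), with $p$ unknown. Uniformly in $\sigma\in[0,1]$ and $x$, the minimax pointwise and integrated risks have exact order*
$$(V/n)^{2\beta/(2\beta+d_1)}+n^{-2\gamma/(2\gamma+d_1)}.$$
*Here $\gamma=\infty$ means that $X$ and $Y$ are independent, and the last term is then $n^{-1}$.*

*Remark.* 5. Suppose that $Z=f(X,Y)$, and that $X$ and $Y$ are independent with unknown marginals. The minimax risk has order $n^{-1}$ if and only if $4\beta^2\ge d\,d_1$. For scalar $X$ and $\beta=2$, this allows up to fifteen auxiliary variables.

## 3. COMPARISON OF SAMPLING SCHEMES

The fast rates above require the observation of $Y$.

**PROPOSITION 3.1.** *Assume (C2) and (C3), with a uniform design. For estimators that use only the pairs $(X_i,Z_i)$, the minimax pointwise and integrated risks have exact order $n^{-2\beta/(2\beta+d_1)}$, uniformly in $\sigma\in[0,1]$.*

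Now let $\sigma=0$ and let the design be uniform. For integer $\beta>d_1/2$, the multilevel Monte Carlo method of [9] chooses $n$ points and recovers $m$ in the supremum norm, over the unit ball of $C^\beta$, with error $O(n^{-(2\beta+d_2)/(2d)}\sqrt{\log n})$. The exponent of its squared error exceeds that of (3) by
$$\frac{2\beta+d_2}{d}-\frac{2\beta(2\beta+d)}{d(2\beta+d_1)}=\frac{d_1d_2}{d(2\beta+d_1)}>0 .$$
Hence no treatment of independent uniform points can match it. The gap would vanish for $d_1=0$ or $d_2=0$, which are the two problems treated in [11].

**TABLE I.** Integrated squared error for $d_1=d_2=1$, $\beta=2$, $\sigma=0$

| Information available | Order |
|---|---|
| $Y$ not observed | $n^{-4/5}$ |
| $Y$ observed and independent of $X$, marginals unknown | $n^{-1}$ |
| $Y$ observed, design density known | $n^{-12/5}(\log n)^{-4/5}$ |
| Design points chosen [9] | $O(n^{-5/2}\log n)$ |

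## 4. SUMMARY

For Hölder classes and a known design, the best use of the auxiliary variable replaces $\mathrm{Var}(Z\mid X)$ by the effective variance $V$. For scalar $X$ and $Y$, $\beta\ge1$ and sufficiently small noise, close pairs lower $V$ by a logarithmic factor.

Chen [3, Section 4] observed that smoothing $\hat f(x,Y_i)$ against $X_i$ brings no improvement in his setting. This smoother is nevertheless one half of our optimal estimator in Theorem 2.3 when $\gamma>\beta$. The other half smooths the residuals with a different bandwidth.

We have not treated adaptation to $\beta$ and $\sigma$, and we obtain an exact constant only in the setting of Theorem 2.2.

## 5. ASSUMPTIONS AND PROOFS

Let $k=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the maximum of the supremum norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. An unmarked norm is the $L_2$ norm.

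**(C1)** $W=(X,Y)$ has a density $p$ on $[0,1]^d$ with $C_0^{-1}\le p\le C_0$, where $C_0>1$.

**(C2)** $Z=f(W)+\varepsilon$, where $E(\varepsilon\mid W)=0$ and $E(\varepsilon^2\mid W)\le\sigma^2\le1$.

**(C3)** $\|f\|_\beta\le1$.

**(C4)** $\|p(y\mid\cdot)\|_\gamma\le C_0$ for all $y$. For $\gamma=\infty$, we require instead that $X$ and $Y$ be independent.

**(C5)** $d_1=d_2=1$, $W$ is uniform on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and $f\in H^1(\mathbb T^2)$ satisfies $\|\nabla f\|\le L$ and $|\int f|\le L$.

The positive constants $c,C$ depend only on $d,\beta,\gamma,C_0,L$, and $n$ is large. In all lower bounds, $\varepsilon$ is $N(0,\sigma^2)$ and independent of $W$.

The first lemma constructs $\hat f$. Adapting the window to the local gaps in the design follows the idea of [11].

**LEMMA 5.1.** *Assume (C1)–(C3) and put $\tau=\max(\delta,\sigma^{1/\beta})$. There is an estimator $\hat f$, based on $\lfloor n/2\rfloor$ observations and not using $p$, with the following property. Let $r=f-\hat f$, and let $B(w)$ be the $\beta$-norm of $u\mapsto\tau^{-\beta}r(w+\tau u)$ on $\{|u|_\infty\le1,\ w+\tau u\in[0,1]^d\}$. Then $EB(w)^2\le C$ for all $w$.*

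*Proof.* By equivalence of norms on polynomials, there is an integer $M$ with the following property. If a cube is divided into $M^d$ congruent subcubes and a point is picked in each, then the supremum over the cube of any polynomial of degree at most $k$, in absolute value, is at most twice its maximum over those points.

For $z\in\tau\mathbb Z^d\cap[0,1]^d$ and integers $1\le t\le1/\tau$, fix a cube $Q_{z,t}\subset[0,1]^d$ of side $t\tau$ containing $z$. Let $T_z$ be the least $t$ for which every subcube of $Q_{z,t}$ contains a design point. Since $n\tau^d\ge1$,
$$P(T_z>t)\le Ce^{-ct^d},\qquad P(T_z=\infty)\le Ce^{-cn}.$$
Let $\hat P_z$ be the least squares polynomial of degree $k$ fitted to the first observation in each subcube of $Q_{z,T_z}$. Put $\hat P_z=0$ if $T_z=\infty$. Let $P_z$ be the Taylor polynomial of $f$ at $z$.

Least squares is a projection. So, given a design with $T_z=t$,
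$$E\sup_{Q_{z,t}}|\hat P_z-P_z|^2\le C\{(t\tau)^{2\beta}+\sigma^2\}\le Ct^{2\beta}\tau^{2\beta}.$$
Summing over $t$ and adding the exponentially small contribution of $T_z=\infty$, we find that the coefficients of $\tau^{-\beta}(\hat P_z-P_z)(z+\tau u)$ have bounded second moments. By Taylor's theorem, $\tau^{-\beta}(f-P_z)(z+\tau u)$ has bounded $\beta$-norm for bounded $u$.

Take a smooth partition of unity $(\varphi_z)$ on the cube, with $\varphi_z$ supported in $\{|w-z|_\infty\le2\tau\}$ and with derivatives of order $j$ of size $O(\tau^{-j})$. Then $\hat f=\sum_z\varphi_z\hat P_z$ has the required property. ∎

The second lemma is a form of the van Trees inequality [7] that remains valid without noise.

**LEMMA 5.2.** *Fix the design. Let $f=\theta s+\sum_j\xi_jb_j+g$, where the sum is finite and $s,b_j$ are fixed functions. Suppose that $\theta$, the $\xi_j$, the random function $g$ and the errors are independent. Suppose that $\theta$ and each $\xi_j$ is either centered normal or has density $\cos^2(\pi t/2)$ on $[-1,1]$, with Fisher informations $I_0$ and $I_j$. For real numbers $a_j$, put*
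$$J=\sum_jI_ja_j^2+\sigma^{-2}\sum_{i=1}^n\Big(s(W_i)-\sum_ja_jb_j(W_i)\Big)^2,$$
*where $0/0=0$. Then every estimator satisfies $E(\hat\theta-\theta)^2\ge1/(I_0+J)$.*

*Proof.* We may assume that $J$ and the risk are finite, and condition on $g$. Write $\varepsilon_i=\sigma\zeta_i$ with $\zeta_i$ standard normal, and let $\mu$ be the product density of $(\theta,\xi,\zeta)$. The data do not change along the direction $v$ with components
$$1,\qquad -a_j,\qquad -\sigma^{-1}\Big(s(W_i)-\sum_ja_jb_j(W_i)\Big).$$
Integration by parts along lines parallel to $v$ gives $\int(\hat\theta-\theta)\,\partial_v\mu=1$. Since $\int(\partial_v\mu)^2/\mu=I_0+J$, the Cauchy–Schwarz inequality gives the result. ∎

The $a_j$ may depend on the design. For any event $\Omega$ determined by the design, a second application of Cauchy–Schwarz gives the unconditional bound
$$E(\hat\theta-\theta)^2\ge\frac{P(\Omega)^2}{I_0+E(J1_\Omega)}.\tag{5}$$

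We now choose the functions $b_j$. Let $\ell=\eta\delta$ with $0<\eta\le1$. Let $\chi$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. For $z\in\mathbb Z^d$ and multi-indices $|\alpha|\le n$, put
$$b_{z\alpha}(w)=\ell^\beta2^{-|\alpha|}u^\alpha\chi(u),\qquad u=w/\ell-z,\tag{6}$$
keeping only those $z$ whose supports meet the cube. The supports overlap boundedly, and $\sum_\alpha2^{-|\alpha|}(1+|\alpha|)^{k+1}<\infty$. Hence $\|\sum\xi_{z\alpha}b_{z\alpha}\|_\beta\le C$ whenever all $|\xi_{z\alpha}|\le1$.

For a given $x$, only $O(\ell^{-d_2})$ values of $z$ contribute to an integral over $y$, and each term is $O(2^{-|\alpha|}\ell^{\beta+d_2})$. So, for independent centered coefficients of variance at most one,
$$E\Big(\int\sum\xi_{z\alpha}b_{z\alpha}(x,y)\,p(y\mid x)\,dy\Big)^2\le C\ell^{2\beta+d_2}.\tag{7}$$

Put $\ell_*=2\sqrt d\,\ell$. For $j\ne i$, call $W_j$ a *neighbor* of $W_i$ if $|W_j-W_i|\le\ell_*$. Let $\nu_i$ be the number of neighbors of $W_i$, and let
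$$\rho_i=\min\Big\{1,\ \min_{j\ne i}|W_j-W_i|/\ell_*\Big\}.$$
Then $P(\rho_i<t\mid W_i)\le C\eta^dt^d$ for $t\le1$. From now on $\Omega=\{\min_i\rho_i\ge1/n\}$, so that $P(\Omega)\ge1-C/n$.

**LEMMA 5.3.** *Assume (C1) and $\eta\le\eta_0$, where $\eta_0$ is a small constant. Almost surely there are combinations $q_1,\dots,q_n$ of the functions (6), with $q_i(W_j)=1\{i=j\}$, and numbers $\Gamma_i$ with the following properties. For all real $s_i$, the squared coefficients of $\sum_is_iq_i$ sum to at most $\ell^{-2\beta}\sum_is_i^2\Gamma_i$. Moreover:*

*(i) If $d\ge3$, then $E(\Gamma_i\mid W_i)\le C$.*

*(ii) If $d=2$, then $\Gamma_i=1$ when $\nu_i=0$, and $\Gamma_i\le C\rho_i^{-2}$ when $\nu_i=1$. For $0<\rho_0\le1/e$,*
$$E\big(\Gamma_i1\{\nu_i\ge2,\ \rho_i\ge\rho_0\}\mid W_i\big)\le C\eta^4\log(1/\rho_0).\tag{8}$$
*In particular, $E(\Gamma_i1\{\rho_i\ge\rho_0\}\mid W_i)\le C\log(1/\rho_0)$.*

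*Proof.* Let $z_i$ be the lattice point nearest to $W_i/\ell$, and use the coordinate $u=w/\ell-z_i$. Then $\chi$ equals one at $W_i$ and vanishes at every other design point that is not a neighbor. We take $q_i=\chi P_i$, where the polynomial $P_i$ equals one at $W_i$ and vanishes at its neighbors.

The norm $|\sum c_\alpha u^\alpha|_*=\sum2^{|\alpha|}|c_\alpha|$ is submultiplicative. The coefficient vector of $q_i$ has Euclidean length at most $\ell^{-\beta}|P_i|_*$. Points with the same $z_i$ are neighbors of each other. The first assertion therefore holds, by Cauchy–Schwarz, with
$$\Gamma_i=(1+\nu_i)|P_i|_*^2 .$$

Write $t_j=(W_j-W_i)/\ell_*$. Given $W_i$, these vectors are independent, with densities at most $C\eta^d/n$. An affine function of $u$ that equals one at $W_i$ and has gradient $g$ has $*$-norm at most $1+C|g|$. Use one such factor, with gradient parallel to $t_j$, to vanish at each neighbor. Since $1+\nu_i\le2^{\nu_i}$, this gives
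$$\Gamma_i\le\prod_{j\ne i:\,|t_j|\le1}C|t_j|^{-2}.$$
For $d\ge3$ the conditional expectation is at most $(1+C/n)^n$, which proves (i). The same product gives the assertions in (ii) for $\nu_i\le1$.

For $d=2$ and $\nu_i\ge2$ we must improve the product. Let $t_1,t_2$ belong to the two nearest neighbors, with $|t_1|\le|t_2|$, and let $\vartheta$ be the angle between them. The line through $t_1$ and $t_2$ has distance
$$\frac{|t_1||t_2||\sin\vartheta|}{|t_1-t_2|}\ge\frac{|t_1||\sin\vartheta|}2$$
from the origin. The first two factors may thus be replaced by one affine factor vanishing on this line. Taking the better of the two choices gives
$$\Gamma_i\le C|t_1|^{-2}\min\{|t_2|^{-2},\sin^{-2}\vartheta\}\prod_{\text{other neighbors}}C|t_j|^{-2}.$$

Sum over the at most $n^2$ choices of the two nearest neighbors. Every other neighbor has $|t_j|\ge|t_2|$. Each remaining point therefore contributes an expected factor of at most $1+C\eta^2n^{-1}\log(1/|t_2|)$. The product of these factors is at most $|t_2|^{-C\eta^2}\le|t_2|^{-1/2}$, if $\eta_0$ is small. Also,
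$$\int_0^{2\pi}\min\{\rho^{-2},\sin^{-2}\vartheta\}\,d\vartheta\le C/\rho .$$
In polar coordinates, the left side of (8) is thus at most
$$C\eta^4\int_{\rho_0}^1\frac{d\rho}{\rho}\int_0^1\rho^{-1}\rho^{-1/2}\,\rho\,d\rho\le C\eta^4\log(1/\rho_0).\qquad∎$$

The last lemma is the standard bound for local polynomials [14, 15].

**LEMMA 5.4.** *Consider between $n/2$ and $n$ independent copies of $(X,T)$, where $X$ has a density between $C_0^{-1}$ and $C_0$. Let $Q\subset[0,1]^{d_1}$ be a cube of side $b$ containing $x$, with $nb^{d_1}\ge n^c$. Suppose that on $Q$ the function $E(T\mid X=\cdot)$ has $s$-norm at most $B$, and $\mathrm{Var}(T\mid X)\le S^2$. Then there is an estimator of $E(T\mid X=x)$, not using $B$, $S$ or the density, with mean squared error at most $C\{B^2b^{2s}+S^2/(nb^{d_1})\}$.*

*Proof.* Fit a polynomial of degree $\lceil s\rceil-1$ by least squares on $Q$. Return zero if the Gram matrix, in rescaled coordinates and divided by $nb^{d_1}$, has an eigenvalue below a small constant. By Bernstein's inequality this has probability at most $C\exp(-cnb^{d_1})\le Cb^{2s}$. Otherwise the weights reproduce polynomials and are each at most $C/(nb^{d_1})$ in absolute value. The number of nonzero weights has second moment at most $C(nb^{d_1})^2$. Taylor's theorem now bounds the bias, and the sum of squared weights bounds the variance. ∎

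### Proof of Theorem 2.1

Put $h=(V/n)^{1/(2\beta+d_1)}$, so that (3) equals $h^{2\beta}=V/(nh^{d_1})$.

*Upper bound.* Choose a cube of side $h$ in $[0,1]^{d_1}$ containing $x$. Let $K_x$ be the reproducing kernel at $x$ for polynomials of degree at most $k$ on that cube. Then
$$\Big|\int\kappa f-m(x)\Big|\le Ch^\beta,\qquad\int|\kappa|\le C,\qquad\|\kappa\|^2\le Ch^{-d_1}.$$
Given $\hat f$, both (1) and (2) are unbiased for $\int\kappa f$. By Lemma 5.1, (1) has variance at most $C\tau^{2\beta}/(nh^{d_1})$. This suffices whenever $\Lambda$ is bounded.

Now let $d=2$ and $\beta\ge1$, and put $\lambda=\log\min\{\delta^\beta/\sigma,\ n^{1/(4\beta+2)}\}$. If $\lambda<1$, then $\Lambda$ is bounded. Otherwise put $\delta_0=\delta e^{-\lambda}$. Then
$$\tau=\delta,\qquad\Lambda\le C\lambda,\qquad\sigma\le\delta^{\beta-1}\delta_0,\qquad h\le2\delta_0 .$$
In (2), use the annulus $\delta_0\le|w-w'|\le\delta$ intersected with the square. At least a quarter of the annulus lies in the square. Hence $\psi(w,w')\le\psi_0(w-w')$, where $\psi_0(t)=\lambda^{-1}|t|^{-2}1\{\delta_0\le|t|\le\delta\}$. We have
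$$\int|t|\psi_0\le\frac{C\delta}\lambda,\qquad\int|t|^2\psi_0^2\le\frac C\lambda,\qquad\int\psi_0^2\le\frac C{\delta_0^2\lambda^2}.\tag{9}$$

Integrating first over $y$ shows that $|\tilde\kappa|\le C/(\lambda\delta_0)$. Since $\int|\tilde\kappa|\le C$, we get $\|\tilde\kappa\|^2\le C/(\lambda h)$. The single sum in (2) thus has expected conditional variance at most $C\delta^{2\beta}/(nh\lambda)$.

Let $G$ be the term of the double sum for two observations $O_1,O_2$. The expected conditional variance of the double sum is at most
$$Cn^{-1}\sum_{i=1}^2E\{E(G\mid O_i,\hat f)^2\}+Cn^{-2}EG^2 .$$
For $|w-w'|\le\delta$, Lemma 5.1 gives $E(r(w)-r(w'))^2\le C\delta^{2\beta-2}|w-w'|^2$. Minkowski's inequality and (9), together with Young's convolution inequality when $i=2$, now give
$$E\{E(G\mid O_i,\hat f)^2\}\le Ch^{-1}\big(\sigma^2+\delta^{2\beta}/\lambda^2\big),$$
$$EG^2\le Ch^{-1}\int\psi_0^2(t)\big(\delta^{2\beta-2}|t|^2+\sigma^2\big)dt\le C\delta^{2\beta-2}/(h\lambda).$$
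Since $n\delta^2=1$, the variance of (2) is at most $CV/(nh)$. Integration over $x$ gives the integrated bound.

*Lower bound.* Take $\eta=\eta_0$. Let $s(x')=c_1h^\beta\chi_0((x'-x)/h)$, where $\chi_0$ is smooth, supported in $(-1,1)^{d_1}$, and equal to one at zero. Let
$$f(x',y)=\theta s(x')+c_1\sum_j\xi_jb_j(x',y),$$
where all coefficients have the $\cos^2$ density. The $b_j$ are the functions (6), except in case (d) below. If $c_1$ is small, (C3) holds surely. We claim that the $a_j$ in Lemma 5.2 can be chosen so that
$$E(J1_\Omega)\le Cn\|s\|^2/V\le C.\tag{10}$$

(a) If $\sigma\ge\delta^\beta/e$, take all $a_j=0$. In the remaining cases $\sigma<\delta^\beta/e$, so that $V\le C\delta^{2\beta}/\Lambda$.

(b) If $d\ge3$, use the interpolant $\sum_is(X_i)q_i$ and Lemma 5.3(i).

(c) If $d=2$ and $\beta\ge1$, put $\rho_0=\max(1/n,\sigma/\delta^\beta)$ and use $\sum_{i:\rho_i\ge\rho_0}s(X_i)q_i$. By Lemma 5.3(ii), the first term of $J$ has expectation at most $Cn\|s\|^2\delta^{-2\beta}\Lambda$. If $\rho_0=1/n$, the second term vanishes on $\Omega$. Otherwise its expectation is at most $Cn\|s\|^2\rho_0^2/\sigma^2=Cn\|s\|^2\delta^{-2\beta}$.

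(d) If $d=2$ and $\beta<1$, put $\beta'=(1+\beta)/2$ and replace (6) by the functions
$$\ell^\beta2^{-l\beta'}\chi(2^lw/\ell-z),\qquad0\le l\le\lceil\log_2n\rceil,\quad z\in\mathbb Z^2,$$
whose supports meet the square. Level $l$ has $\beta$-norm $O(2^{-l(\beta'-\beta)})$, so (C3) still holds. Summing over the levels shows that (7) also holds. On $\Omega$, assign to $W_i$ the nearest bump at the least level with $2^{-l}\le\rho_i$. This bump vanishes at all other design points. Exact interpolation therefore gives $J\le C\delta^{-2\beta}\sum_is(X_i)^2\rho_i^{-2\beta'}$. Finally, $E(\rho_i^{-2\beta'}\mid W_i)\le C$, because $2\beta'<2$.

This proves (10). By (5), every estimator of $\theta$ has Bayes risk at least $c$. By (7), $m(x)$ differs from $\theta s(x)$ by a term of mean square $O(\delta^{2\beta+d_2})$. This is $o(h^{2\beta})$ uniformly in $\sigma$, because
$$h^{2\beta+d_1}\ge\frac{c\,\delta^{2\beta+d}}{\log n}\qquad\text{and}\qquad\frac{2\beta(2\beta+d)}{2\beta+d_1}<2\beta+d_2 .$$
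The triangle inequality gives the pointwise bound.

For the integrated bound, replace $\theta s$ by $\sum_l\theta_ls_l$, using at least $ch^{-d_1}$ translates of $s$ with disjoint supports in the cube and independent coefficients. The argument above applies to each $\theta_l$, the other translates being absorbed in $g$. Bessel's inequality gives $E\|\hat m-\sum\theta_ls_l\|^2\ge c\sum\|s_l\|^2\ge ch^{2\beta}$. We conclude with (7) as before. ∎

### Proof of Theorem 2.2

Put $N=(3\lambda_nn^2/(2\pi))^{1/3}$, so that the leading term of (4) is $L^2/(2\pi N)^2$. In this proof $k$ denotes a frequency and $t=(t_1,t_2)$.

Let $\Sigma$ be a symmetric $2\times2$ matrix with bounded entries, and let $a\le b$ and $|k|a\ge1$. Then
$$\int_{a\le|t|\le b}\frac{t'\Sigma t}{|t|^4}\cos(2\pi kt_1)\,dt=O(1).\tag{11}$$
Indeed, the angular integral at radius $\rho$ is a combination of the Bessel functions $J_0$ and $J_2$ at $2\pi|k|\rho$. It is therefore $O((|k|\rho)^{-1/2})$.

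*Upper bound.* Put $\delta_0=\max(\sigma,n^{-2/3}\log^2n)$ and $\lambda=\log(\delta/\delta_0)$, so that $\lambda\sim\lambda_n\to\infty$. Let $\phi_k(x)=e^{2\pi ikx}$, and let $m_k=\int m\bar\phi_k$.

We first treat $|k|<1/\delta_0$. Divide the torus into squares of side $1/\lfloor(n/(8\log n))^{1/2}\rfloor$. On each square let $\hat f$ be the first response from the first half of the sample that falls there, or zero if there is none. A square is empty with probability at most $n^{-3}$, so Poincaré's inequality gives $E\|f-\hat f\|^2\le C\log n/n$. The estimator
$$\hat m_k=\int\hat f\bar\phi_k+\frac1{n'}\sum_ie_i\bar\phi_k(X_i)$$
is unbiased and has variance at most $C\log n/n^2$. These frequencies contribute $O(n^{-4/3}/\log n)=o(N^{-2})$ in total.

For $|k|\ge1/\delta_0$ we use the whole sample. Let $\psi(t)=(2\pi\lambda|t|^2)^{-1}1\{\delta_0\le|t|\le\delta\}$, and let $U_k$ be the $U$-statistic with symmetric kernel
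$$G=\tfrac12\psi(W_1-W_2)(Z_1-Z_2)\big(\bar\phi_k(X_1)-\bar\phi_k(X_2)\big).$$
Then $EU_k=(1-\psi_k)m_k$, where $\psi_k=\int\psi(t)\cos(2\pi kt_1)\,dt=O(1/\lambda)$ by (11). Put
$$\hat m_k=\Big(1-\frac{|k|}N\Big)_+\frac{U_k}{1-\psi_k},\qquad\hat m=\sum_k\hat m_k\phi_k .$$

Write $f=f_0+f_1$ with $f_1=\sum_{|k|\ge1/\delta_0}m_k\phi_k$. Put $Q=\|\nabla f_1\|^2$ and $\Sigma=\int\nabla f_0\nabla f_0'$. The two parts have disjoint spectra. Hence $\operatorname{tr}\Sigma\le L^2-Q$, and
$$\|f(\cdot+t)-f\|^2\le t'\Sigma t+4\|f_1\|^2\le t'\Sigma t+C\delta_0^2 .$$
Using (9), (11) and $\sigma\le\delta_0$, we get
$$E|G|^2\le\frac12\int\psi^2(t)\,(t'\Sigma t+C\delta_0^2)(1-\cos2\pi kt_1)\,dt=\frac{\operatorname{tr}\Sigma}{8\pi\lambda}+O(\lambda^{-2}).$$
By Minkowski's inequality, $E(G\mid W_1,Z_1)$ has $L_2$ norm at most $\sigma+L\int|t|\psi\le C\delta/\lambda$. Hoeffding's variance formula gives
$$\mathrm{Var}\,U_k\le\frac4nE|E(G\mid W_1,Z_1)|^2+\frac{2E|G|^2}{n(n-1)}\le\frac{L^2-Q+o(1)}{4\pi\lambda_nn^2},$$
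uniformly in $k$ and $f$.

The squared bias of $\hat m$ is at most $Q/(2\pi N)^2$, and $\sum_{k\ne0}(1-|k|/N)_+^2\le2N/3$. The risk is therefore at most
$$\frac Q{(2\pi N)^2}+\frac{2N}3\cdot\frac{L^2-Q+o(1)}{4\pi\lambda_nn^2}+o(N^{-2})=\frac{L^2+o(1)}{(2\pi N)^2}.$$

*Lower bound: the prior.* Now write $\lambda=\lambda_n$, and put
$$A^2=\frac{L^2}3,\qquad v=\frac{A^2}{2\pi\lambda n^2},\qquad\ell=\frac1{\lceil\lambda^{1/4}\sqrt n\,\rceil}.$$
Thus $\eta^2\sim\lambda^{-1/2}$. Since $1/\ell$ is an integer, (6), (7) and Lemma 5.3 apply on the torus, with $\beta=1$.

Call the squares $\{|u|_\infty\le\frac12\}$, where $u=w/\ell-z$, the *cells*. The *core* of a cell is $\{|u|_\infty\le\frac12-\lambda^{-1/2}\}$. Let $\chi_1$ be smooth and supported inside the cell, with $0\le\chi_1\le1$, $\chi_1=1$ on the core and $|\nabla\chi_1|\le C\sqrt\lambda$.

Let $f=s+r_1+r_2$, with independent centered normal coefficients as follows. The function $s(x)$ is a combination of $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ for $1\le k<N$, with coefficients of variance $v(N/k-1)$. With standard normal coefficients,
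$$r_1=\frac{A\ell}\lambda\sum_z\chi_1(u)\big(\zeta_{z1}\cos\lambda u_1+\zeta_{z2}\sin\lambda u_1+\zeta_{z3}\cos\lambda u_2+\zeta_{z4}\sin\lambda u_2\big),$$
$$r_2=\lambda^{-1/8}\sum_{z,\alpha}\xi_{z\alpha}b_{z\alpha}.$$

Direct calculation gives
$$E\|s'\|^2\sim\tfrac43\pi^2vN^3=A^2,\qquad E\|\nabla r_1\|^2\le2A^2(1+C/\lambda),\qquad E\|\nabla r_2\|^2\le C\lambda^{-1/4}.$$
Thus $E\|\nabla f\|^2\le L^2+o(1)$. The linear map from the standardized coefficients to $\nabla f\in L_2$ has norm at most $C(N^{-1/2}+\ell)\le Cn^{-1/3}$. The calculation in (7) also gives
$$E\|m-s\|^2\le C\ell^3=o(N^{-2}),\tag{12}$$
and in particular $\mathrm{Var}\int f\le C\ell^3$. Fix $L'>L$. By Gaussian concentration, $f$ satisfies (C5) with radius $L'$ except with probability $O(\exp(-c'n^{2/3}))$, where $c'>0$ depends on $L'$.

*Lower bound: the information.* Let $\phi$ be one of the basis functions of $s$, with frequency $k$. We show that the coefficients in Lemma 5.2, applied with $\phi$ in the role of $s$, can be chosen so that
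$$E(J1_\Omega)\le(1+o(1))/v\tag{13}$$
uniformly in $k$.

Put $\rho_0=\max(1/n,\sigma/\delta)$, so that $\log(1/\rho_0)\le6\lambda$. Call a pair $\{i,j\}$ *good* if each point is the only neighbor of the other, both lie in the same core, and
$$\ell_*\rho_0\le|W_i-W_j|\le\ell/\lambda^2 .$$
The cell of a good pair contains no other design point. We interpolate $\phi$ at each good pair by the four terms of $r_1$ in its cell. At every other point with $\rho_i\ge\rho_0$ we use $\phi(X_i)q_i$, expressed in the terms of $r_2$. Each of these interpolants vanishes at all other design points.

The points with $\rho_i<\rho_0$ are left to the second term of $J$. As in case (c) above, their expected cost on $\Omega$ is $O(n^2)$.

At a good pair, the Gram matrix of the two evaluation vectors is
$$\Big(\frac{A\ell}\lambda\Big)^2\begin{pmatrix}2&\omega\\ \omega&2\end{pmatrix},\qquad\omega=\cos\frac{\lambda(X_i-X_j)}\ell+\cos\frac{\lambda(Y_i-Y_j)}\ell .$$
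The least sum of squared coefficients of an interpolant is therefore
$$\Big(\frac\lambda{A\ell}\Big)^2\left\{\frac{(\phi(X_i)+\phi(X_j))^2}{2(2+\omega)}+\frac{(\phi(X_i)-\phi(X_j))^2}{2(2-\omega)}\right\}\le\frac{C\lambda^2}{\ell^2}+\Big(1+\frac C{\lambda^2}\Big)\frac{(\phi(X_i)-\phi(X_j))^2}{A^2|W_i-W_j|^2}.$$
The expected number of good pairs is at most $Cn^2\ell^2/\lambda^4$, so the first terms on the right contribute $O(n^2)$. The second terms contribute at most
$$(1+o(1))\frac{n^2}{2A^2}\int_{\ell\rho_0\le|t|\le\ell}\frac{2-2\cos2\pi kt_1}{|t|^2}\,dt .$$
The part of the integral with $|t|\le1/k$ is $O(1)$. By (11), the rest is at most
$$4\pi\min\{\log(1/\rho_0),\ \log(\delta N)\}+C\le4\pi(\lambda+\log\lambda)+C .$$
Good pairs thus cost at most $(1+o(1))\,2\pi\lambda n^2/A^2=(1+o(1))/v$.

It remains to consider a point with $\rho_i\ge\rho_0$ that is in no good pair. It falls under at least one of the following cases. The second column bounds the contribution of the case to $E\Gamma_i$, by Lemma 5.3(ii) and the independence of the design points.

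| Case | Contribution |
|---|---|
| $\nu_i=0$ | $1$ |
| $\nu_i\ge2$ | $C\eta^4\lambda$ |
| $\nu_i=1$, with the neighbor farther than $\ell/\lambda^2$ | $C\eta^2\log\lambda$ |
| $\nu_i=1$, with $W_i$ within $2\ell\lambda^{-1/2}$ of a cell boundary | $C\lambda^{-1/2}\eta^2\lambda$ |
| $\nu_i=1$, with a third point within $2\ell_*$ of $W_i$ | $C\eta^4\lambda$ |

All five bounds are $O(1)$. These points therefore cost at most $C\lambda^{1/4}\ell^{-2}n=O(\lambda^{3/4}n^2)=o(1/v)$. This proves (13).

*Lower bound: conclusion.* By (5) and (13), each coefficient of $s$ at frequency $k$ has Bayes risk at least $(1-o(1))\,v(1-k/N)$. Summing over the coefficients and using (12), we find that every estimator has Bayes risk
$$E\|\hat m-m\|^2\ge(1-o(1))\,vN=(1-o(1))\frac{L^2}{(2\pi N)^2}.$$

Under (C5) with radius $L'$ we have $\|m\|\le2L'$, so by projection we may assume that $\|\hat m\|\le2L'$. Since $E\|m\|^4$ is bounded, the event that $f$ lies outside this class contributes $o(N^{-2})$ to the Bayes risk. The minimax risk for radius $L'$ is thus at least $(1-o(1))L^2/(2\pi N)^2$ for every $L<L'$. Letting $L\uparrow L'$ completes the proof. ∎

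### Proof of Theorem 2.3

*Upper bound.* If $\gamma\le\beta$, then $\|m\|_\gamma\le C$. Lemma 5.4 with $T=Z$ gives the bound $Cn^{-2\gamma/(2\gamma+d_1)}$.

Let $\gamma>\beta$, and take $\hat f$ from Lemma 5.1. Write
$$m(x)=E\{Z-\hat f(X,Y)\mid X=x\}+E\{\hat f(x,Y)\mid X=x\},$$
with $\hat f$ held fixed. We estimate both terms from the second half of the sample by Lemma 5.4.

For the first term take $b=(\tau^{2\beta}/n)^{1/(2\beta+d_1)}$. Since $n\tau^{d_1}\ge n^{d_2/d}$, we have $b\le\tau$ and $nb^{d_1}\ge n^c$. On the window, the regression function $\int r(\cdot,y)p(y\mid\cdot)\,dy$ has $\beta$-norm at most $C\int B(x,y)\,dy$. The conditional variance is at most $C\tau^{2\beta}\int(1+B(x,y)^2)\,dy$. The risk is thus at most $Cb^{2\beta}$. This is of the order (3) unless $d=2$, $\beta\ge1$ and $\sigma<\delta^\beta$. In that case $b^{2\beta}\le n^{-4/3}\le n^{-1}$, which also suffices.

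For the second term, $|\hat f(x,y)|\le1+B(x,y)$. The regression function $\int\hat f(x,y)p(y\mid\cdot)\,dy$ therefore has a $\gamma$-norm with bounded second moment, and the conditional variance has a bound of finite mean. Bandwidth $n^{-1/(2\gamma+d_1)}$ gives risk at most $Cn^{-2\gamma/(2\gamma+d_1)}$. For $\gamma=\infty$, use the sample mean.

*Lower bound.* The first term follows from Theorem 2.1 with uniform $p$. For the second, take $f(x,y)=y_1$ and $p(x,y)=1+g(x)(2y_1-1)$, with $\|g\|_\gamma\le c$. Then $m=\frac12+g/6$, and the Kullback–Leibler divergence between the samples for $g$ and $g'$ is at most $Cn\|g-g'\|^2$. This is the only property of the experiment used in the standard pointwise and integrated lower bounds for Hölder balls [15, Sections 2.5 and 2.6]. They give $cn^{-2\gamma/(2\gamma+d_1)}$. For $\gamma=\infty$, compare the constants $g=0$ and $g=cn^{-1/2}$. ∎

### Proof of Proposition 3.1

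The upper bound is Lemma 5.4 with $T=Z$. For the lower bound, take $f(x,y)=y_1/2+g(x)\zeta(y_1)$. Here $\zeta$ is smooth, has compact support in $(0,1)$ and has integral one, and $\|g\|_\beta\le c$. Then $m=\frac14+g$.

For each $x$, the map $y_1\mapsto f(x,y)$ is a diffeomorphism of $[0,1]$ onto $[0,\frac12]$. The conditional density of $f(X,Y)$ given $X=x$ is thus bounded below on $[0,\frac12]$ and uniformly Lipschitz in the number $g(x)$. The Kullback–Leibler divergence between the samples for $g$ and $g'$ is again at most $Cn\|g-g'\|^2$, and adding noise cannot increase it. The same standard lower bounds apply. ∎
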